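# Class Centroid Geometry Determines the Minimax Error of Recovering Neighborhood Labels in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji et al. (2025) proved that one graph convolution approximately recovers the label distribution in the neighborhood of a node, provided that the class centroids form an almost regular simplex. We remove the condition on the shape and prove matching lower bounds. Suppose first that only the centroids and a variance bound are known. Then the minimax error for any linear functional of the neighborhood label distribution equals, up to absolute constants, a coarse Whitney seminorm on the centroids. This holds for every shape, degree, feature dimension and number of classes, and one layer with piecewise affine messages attains it. Suppose next that the feature distributions are fully known. Then the worst-case error is governed by a second invariant, which interpolates between the shortest edge and the width of the simplex. This invariant gives a Bayes error lower bound for every graph neural network (GNN) on every graph. For every nondegenerate simplex, we also find the exact large-degree minimax constant in Euclidean norm when only the centroids and the variance bound are known.

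## 1 INTRODUCTION

A graph convolution averages the features around a node. The average is useful for classification largely because it carries information about the labels of the neighbors (Ma et al., 2022; Wang et al., 2024). Ji et al. (2025) study this information through the *feature centroid simplex*, the convex hull of the class means. Their Theorem 2 assumes that this simplex is close to a regular one. It gives a linear map that takes the aggregated feature of a node $v$ close to its neighborhood label distribution $\mu_v$. With $k$ classes, degree $d$, noise level $\sigma$ and side length $r$, their proof gives an error bound of order at least $k^{3/2}\sigma/(r\sqrt d)$. Their Appendix G asks for a numerical invariant of the shape that bounds the error of every GNN from below.

A better upper bound follows from work on class proportions. For bounded features with linearly independent centroids, Dussap et al. (2023) obtain an error of order $1/(s\sqrt d)$, where $s$ is the least singular value of the simplex. This bound blows up as the simplex flattens. The true error need not, because a GNN can transform each feature before averaging. The best achievable error is therefore not a function of $s$.

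*In summary*, we determine how this error depends on the shape. Our main contributions are as follows:

- We define a seminorm $\kappa$ by a convex program on the centroids. The minimax error for any linear functional of $\mu_v$ lies between $\kappa/105$ and $13\kappa$, with no assumption on the shape (Theorem 1).
- We define the $\sigma$-width $w(\sigma)$. With known feature distributions, the worst-case error for the proportion of neighbors in a set of classes has order $\min\{1,\sigma/(w(\sigma)\sqrt d)\}$, up to an arbitrarily small fixed relative change in $\sigma$. The lower bound allows any depth and any amount of labeled data outside the neighborhood (Theorem 2).
- For the whole vector $\mu_v$, we find the exact asymptotic constant for all nondegenerate shapes. We also obtain bounds that match up to absolute constants for almost regular shapes, and for all shapes whose diameter is at most $\sigma$ (Theorem 3).

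Notations are listed in Appendix A and proofs are in Appendix B. Related works and limitations are discussed in Appendices C and D.

## 2 THE FEATURE SIMPLEX AND ITS COARSE INVARIANTS

In this section, we describe the feature model and the two invariants.

### 2.1 THE PROBABILISTIC FEATURE MODEL

Fix a graph $G$, a set $C$ of $k\ge2$ classes, and centroids $e_c\in\mathbb R^m$ for $c\in C$. The centroids may be affinely dependent and may even coincide. Write $\Delta_e=\mathrm{conv}\{e_c\}$. For $\sigma>0$, let $\Gamma(\sigma)$ consist of the families $\gamma=(\gamma_c)_{c\in C}$ of distributions on $\mathbb R^m$ with

$$\int x\,d\gamma_c=e_c,\qquad \int\|x-e_c\|^2\,d\gamma_c\le\sigma^2 .$$

Given the labels $c_i$, the features $x^i\sim\gamma_{c_i}$ are independent. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices.

Let $N_v=\{v_1,\dots,v_d\}$ be the neighborhood of $v$, including $v$, and let $y_v=\frac1d\sum_{i\le d}x^i$. For a *target* $a=(a_c)_{c\in C}$ with $a_c\in\mathbb R^q$, put

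$$\mu_v(a)=\frac1d\sum_{i\le d}a_{c_i}.$$

The one-hot vectors $p=(p_c)_{c\in C}$ give $\mu_v(p)=\mu_v$. Scalar targets ($q=1$) give the linear functionals of $\mu_v$, such as the proportion of one class.

The *error* of an estimator $T$ is $(\mathbb E\|T-\mu_v(a)\|^2)^{1/2}$. The linear map of Ji et al. (2025) is built from the centroids alone, which suggests the following benchmark.

**Definition 1.** *The* minimax error *is*

$$R(a)=\inf_T\ \sup_{\gamma\in\Gamma(\sigma)}\ \max_{c_1,\dots,c_d}\ \big(\mathbb E\|T(x^1,\dots,x^d)-\mu_v(a)\|^2\big)^{1/2},$$

*where $T$ is any measurable function. It may depend on $a$, $\sigma$, $d$ and the centroids.*

### 2.2 THE WHITNEY SEMINORM AND THE WIDTH

We measure distances in units of the noise and ignore smaller scales, by setting

$$D_{cb}=1+\|e_c-e_b\|/\sigma .$$

The next definition adapts the compatibility conditions of Whitney (1934) to this coarse distance. The matrix $J_c$ acts as a derivative at $e_c$.

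**Definition 2.** *The* coarse Whitney seminorm *$\kappa(a)$ is the least $t\ge0$ for which there are matrices $J_c\in\mathbb R^{q\times m}$ such that, for all $b,c\in C$,*

$$\|a_b-a_c\|\le t\sqrt d\,D_{cb},\tag{W1}$$

$$\sigma\|J_c\|\le t\sqrt d,\tag{W2}$$

$$\sigma\|J_b-J_c\|\le tD_{cb},\tag{W3}$$

$$\|a_b-a_c-J_c(e_b-e_c)\|\le tD_{cb}^2.\tag{W4}$$

The minimum exists by compactness. It is the value of a semidefinite program with $O(k^2)$ norm constraints, which is a second-order cone program when $q=1$. Conditions (W1) and (W2) limit the slope, whose cost averaging reduces. Conditions (W3) and (W4) limit the curvature, whose cost averaging does not reduce.

The second invariant measures how close two complementary faces can get when each vertex may spread into a cloud.

**Definition 3.** *A* $\sigma$-splitting *consists of a partition $C=A^+\sqcup A^-$ and jointly distributed $c^\pm\in A^\pm$ and $X^\pm\in\mathbb R^m$ with*

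$$\mathbb E[X^\pm\mid c^\pm]=e_{c^\pm},\qquad \mathbb E\big[\|X^\pm-e_{c^\pm}\|^2\mid c^\pm\big]\le\sigma^2 .$$

*Its cost is $\mathbb E\|X^+-X^-\|$. The* $\sigma$-width *$w(\sigma)$ is the infimum of the cost.*

Let $\ell_{\min}=\min_{b\ne c}\|e_b-e_c\|$. Let $w_\infty$ be the least distance between $\mathrm{conv}\{e_c:c\in A^+\}$ and $\mathrm{conv}\{e_c:c\in A^-\}$ over all partitions. For a nondegenerate simplex, $w_\infty$ is the usual width within the affine hull.

**Lemma 1.** *In Definition 3, it suffices to take $X^\pm$ to be functions of $(c^+,c^-)$, so the optimization is finite-dimensional. Moreover,*

$$\max\{w_\infty,\ \ell_{\min}-2\sigma\}\le w(\sigma)\le\ell_{\min},$$

*and $w(\sigma)=w_\infty$ whenever $\sigma\ge\mathrm{diam}\,\Delta_e$.*

## 3 THE GEOMETRY OF OPTIMAL GNN MODELS

### 3.1 THE LABEL DISTRIBUTION FOR AN ARBITRARY SHAPE

Choose optimal matrices in Definition 2. Let $b(x)$ be the class of the centroid nearest to $x$, with ties broken in a fixed order. Consider the single layer

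$$T_v=\frac1d\sum_{i\le d}\Phi(x^i),\qquad \Phi(x)=a_{b(x)}+J_{b(x)}\big(x-e_{b(x)}\big).\tag{1}$$

Our main result shows that this layer is optimal up to an absolute constant for every scalar target.

**Theorem 1.** *For all centroids, all $\sigma>0$, all $d\ge1$ and all targets $a$, the following hold.*

*(a) For every $\gamma\in\Gamma(\sigma)$ and all labels, the layer (1) has error at most $13\kappa(a)$. If also $\|x^i-e_{c_i}\|\le B\sigma$ almost surely for some $B\ge1$, then for every $\zeta>0$,*

$$\mathbb P\Big(\|T_v-\mu_v(a)\|\le\kappa(a)\big(12+6\sqrt\zeta+6B\zeta/\sqrt d\big)\Big)\ge1-2\exp(-\zeta).$$

*(b) We have $R(a)\ge\kappa(a)/(105\sqrt q)$. In particular, every scalar target satisfies*

$$\frac{\kappa(a)}{105}\le R(a)\le13\,\kappa(a).$$

**Discussions** With $a=p$, part (a) extends the conclusion of Ji et al. (2025, Theorem 2(b)) to every shape. Part (b) holds against all functions of the neighbors' features, so it covers attention and nonlinear aggregators. Applying (1) to each class indicator and stacking the outputs gives one layer that is optimal, up to an absolute constant, for every coordinate of $\mu_v$ at once.

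The proof of the bound $13\kappa(a)$ also applies to a weighted label distribution with fixed weights $W_i\ge0$ summing to one. In that case $d$ is replaced by $1/\sum_iW_i^2$.

### 3.2 A BAYES ERROR BOUND FOR EVERY GNN

A trained model may learn much more about $\gamma$ than its centroids. We call an estimator *informed* if it may use $\gamma$, the whole graph, all features, all labels outside $N_v$, and independent randomness. Every GNN trained on labels outside $N_v$ is informed. We use the convention $1/0=\infty$.

**Theorem 2.** *For every graph, every node $v$ and all centroids, the following hold.*

*(a) Suppose $w(\sigma)>0$, and let $a\in[-1,1]^C$ or $a=p$. For every $\gamma\in\Gamma(\sigma)$, there is a $2/w(\sigma)$-Lipschitz map $\Psi$ such that, for all labels, $\frac1d\sum_{i\le d}\Psi(x^i)$ is unbiased for $\mu_v(a)$ and has error at most*

$$\frac{2\sigma}{w(\sigma)\sqrt d}.$$

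*(b) For every $\eta\in(0,1]$, there are a finitely supported $\gamma\in\Gamma((1+5\eta)\sigma)$, a target $a\in\{\pm1\}^C$ and a prior on the labels under which every informed estimator has error at least*

$$\frac{\eta^2}{60}\,\min\Big\{1,\frac{\sigma}{w(\sigma)\sqrt d}\Big\}.$$

**Discussions** The zero estimator has error at most $1$ for these targets. Hence the two parts match for sign targets, apart from constants and the factor $1+5\eta$ in the noise level. In this sense, $\sigma^2/w(\sigma)^2$ is the degree from which the proportion of every set of classes is guaranteed to be recoverable.

Part (b) supplies the kind of invariant sought by Ji et al. (2025), for the task of estimating $\mu_v$. A worst case over $\gamma$ is unavoidable in such a statement. Any centroids admit feature distributions with disjoint supports, and an informed estimator then makes no error.

### 3.3 THE FULL DISTRIBUTION IN EUCLIDEAN NORM

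Define

$$s=\min\Big\{\big\|\textstyle\sum_ch_ce_c\big\|:\sum_ch_c=0,\ \|h\|=1\Big\},\qquad \kappa^*=\sup_{a\in\mathbb R^C,\ \|a\|=1}\kappa(a).$$

**Theorem 3.** *(a) If $s>0$, there is an affine map $L$ such that $L(y_v)$ estimates $\mu_v$ with error at most $\sigma/(s\sqrt d)$. The constant is exact:*

$$\lim_{d\to\infty}\sqrt d\,R(p)=\sigma/s .$$

*(b) Let $\{z_c\}$ be the vertices of a regular simplex of side $r$. Suppose $\|(e_c-e_b)-(z_c-z_b)\|\le\epsilon$ for all $b,c$, where $\sqrt k\,\epsilon\le r/(2\sqrt2)$. Then, with absolute constants and for all $d$,*

$$R(p)\asymp\min\{1,\ \sigma/(r\sqrt d)\}.$$

*(c) Suppose $\sigma\ge\mathrm{diam}\,\Delta_e$, with no other condition on the shape. Then*

$$\kappa^*/105\le R(p)\le9\kappa^*,$$

*and a function of $y_v$ attains the upper bound. Moreover, for every target $a$, some affine function of $y_v$ has error at most $5\kappa(a)$.*

**Discussions** The hypothesis of Ji et al. (2025, Theorem 2) implies that of (b), since their threshold $\rho(r,r_2)$ is at most $r/(\sqrt2\,(k!)^{1/(k-1)})\le r/(2\sqrt2)$.

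Their proof bounds the deviation by $\rho(r,r_2,\epsilon)\sqrt{k\delta}$; their statement prints $k\delta$ in place of the square root. The first factor is of order at least $k/r$, and their probability bound needs $\delta\gtrsim\sigma^2/d$. Part (b) shows that the resulting factor $k^{3/2}$ is unnecessary and that only a constant remains to be gained.

The upper bound in (a) is elementary, and its dependence on $s$ already appears in Dussap et al. (2023). The new assertion in (a) is that no estimator has a smaller asymptotic constant.

## 4 PHENOMENA IN GNNS

**Thin simplexes and error plateaus** Take three centroids $e_\pm=(\pm r,0)$ and $e_0=(0,\epsilon)$, with $0\le\epsilon\le r$ and $\sigma\le r/4$. Let $a$ be the indicator of class $0$. Then

$$R(a)\asymp\frac{\sigma}{r\sqrt d}+\min\Big\{\frac{\sigma^2}{r^2},\ \frac{\sigma}{\epsilon\sqrt d}\Big\}.\tag{2}$$

By Theorem 1, it suffices to check this for $\kappa(a)$. Distinct classes have $r/\sigma\le D_{cb}\le3r/\sigma$. The upper bound follows by taking all $J_c=0$ or all $J_c=(0,1/\epsilon)$. For the lower bound, (W1) gives the first term. Adding the two instances of (W4) based at $e_0$ and using (W2) gives $1\le t(\epsilon\sqrt d/\sigma+9r^2/\sigma^2)$, which gives the second.

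Thus the error first decreases like $d^{-1/2}$. It then stays at order $\sigma^2/r^2$ for $r^2/\sigma^2\le d\le r^4/(\sigma\epsilon)^2$, and afterwards decreases again.

**Degenerate does not mean hard** Put $\epsilon=0$ and let $d$ be even. Without noise, a neighborhood of class $0$ has the same $y_v$ as one divided equally between the other two classes. So every function of $y_v$ has worst-case error at least $1/2$, and bounds in terms of $s$ are void.

In contrast, the layer (1) has error $O(\sigma/(r\sqrt d)+\sigma^2/r^2)$. If $\gamma$ is known, the second term disappears by Theorem 2(a), since $w(\sigma)\ge r/2$. Such gains require the noise to be small relative to the simplex. By Theorem 3(c), an affine layer is within a constant of $R(a)$ for every scalar target once $\sigma\ge\mathrm{diam}\,\Delta_e$.

**Many classes** The order $\sqrt q$ in Theorem 1(b) cannot be improved. By Kashin (1977), there are $k$ centroids in dimension $m=\lceil k/2\rceil$ such that $\sum_ch_ce_c=0$ implies $\|h\|\le K_0\|h\|_1/\sqrt k$, with $K_0$ absolute. Take $\sigma=\mathrm{diam}\,\Delta_e$.

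The estimator in the proof of Theorem 3(c) has an error vector $h$ with $\|h\|_1\le2$ and $\mathbb E\|\sum_ch_ce_c\|^2\le\sigma^2/d$. Hence $\limsup_{d}R(p)\le2K_0/\sqrt k$. On the other hand, (W4) puts every $p_c$ within $4\kappa(p)$ of one linear subspace of dimension at most $m+1$. Summing squared distances gives $16k\,\kappa(p)^2\ge k-m-1$, so $\kappa(p)$ stays bounded below for large $k$.

## 5 CONCLUSIONS

Regularity of the centroid simplex is not needed for recovering neighborhood labels. When only centroids are known, the optimal error for each linear functional is set by a balance of slope and curvature on the centroids. When the feature distributions are known, the worst-case error is set by the $\sigma$-width. In both settings, one message-passing layer attains the optimal order.

## A LIST OF NOTATIONS

| Object | Notation |
|---|---|
| Number of classes, neighborhood size, feature dimension | $k,d,m$ |
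| Centroid, one-hot vector, target value | $e_c,p_c,a_c$ |
| Admissible feature distributions | $\Gamma(\sigma)$ |
| Minimax error | $R(a)$ |
| Coarse distance, coarse Whitney seminorm | $D_{cb},\kappa(a)$ |
| $\sigma$-width, least singular value | $w(\sigma),s$ |
| Point mass, variation of a signed measure | $\delta_x,\lvert\nu\rvert$ |

## B THEORETICAL DISCUSSIONS AND PROOFS

By rescaling the features, we take $\sigma=1$ throughout this appendix.

*Proof of Lemma 1.* Replace $X^\pm$ by $\mathbb E[X^\pm\mid c^+,c^-]$. By Jensen's inequality, this preserves the constraints and does not increase the cost.

Every splitting has cost at least $\|\mathbb Ee_{c^+}-\mathbb Ee_{c^-}\|\ge w_\infty$. Its cost is also at least $\mathbb E\|e_{c^+}-e_{c^-}\|-2\ge\ell_{\min}-2$. The endpoints of a shortest edge form a deterministic splitting of cost $\ell_{\min}$.

Suppose $\mathrm{diam}\,\Delta_e\le1$. Let $y^\pm$ realize $w_\infty$, and choose independent $c^\pm\in A^\pm$ with $\mathbb Ee_{c^\pm}=y^\pm$. Then $X^\pm=e_{c^+}+e_{c^-}-y^\mp$ is a splitting of cost $w_\infty$. $\square$

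The lower bounds use two lemmas on scalar targets. In both, the error is averaged over random labels, and the estimator may use independent randomness.

**Lemma 2.** *Let $b\ne c$ and $\ell=\|e_b-e_c\|$. There is a finitely supported $\gamma\in\Gamma(1)$ such that, for independent uniform labels in $\{b,c\}$, every estimator has error at least $|a_b-a_c|/((2+\ell)\sqrt d)$.*

*Proof.* Put $z=(e_b+e_c)/2$ and $\beta=4/(4+\ell^2)$. If $\ell=0$, take $\gamma_b=\gamma_c=\delta_z$. Otherwise, for $j\in\{b,c\}$, let $\gamma_j$ put mass $\beta$ at $z$ and mass $1-\beta$ at $e_j-\frac{\beta}{1-\beta}(z-e_j)$. Its mean is $e_j$ and its variance is $\frac{\beta}{1-\beta}\cdot\frac{\ell^2}4=1$. Use point masses for the other classes.

Given the features, the labels are independent, and they remain uniform wherever $x^i=z$. The expected posterior variance of $\mu_v(a)$ is therefore at least

$$\frac{\beta(a_b-a_c)^2}{4d}=\frac{(a_b-a_c)^2}{(4+\ell^2)d}.\qquad\square$$

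The next lemma is Le Cam's method for a random target. The function $\psi$ removes fluctuations of the target that are visible in the features.

**Lemma 3.** *Let $\pi_\pm$ be distributions on $C\times\mathbb R^m$ with feature marginals $(1\pm f)P_0$, where $|f|\le1/(2\sqrt d)$. Let $U(c,x)=a_c-\psi(x)$ for some function $\psi$, and suppose $\int U^2d\pi_\pm\le M^2$. Choose a uniform sign, and draw $d$ independent pairs $(c_i,x^i)$ from the corresponding distribution. Then every estimator has error at least*

$$\frac1{\sqrt8}\Big|\int U\,d(\pi_+-\pi_-)\Big|-\frac M{\sqrt d}.$$

*Proof.* The squared Hellinger affinity of the two laws of $(x^1,\dots,x^d)$ is

$$\Big(\int\sqrt{1-f^2}\,dP_0\Big)^{2d}\ge\Big(1-\frac1{4d}\Big)^d\ge\frac34 .$$

Their total variation distance is thus at most $\sqrt{1-3/4}=1/2$.

Put $\theta_\pm=\int U\,d\pi_\pm$ and $S=T-\frac1d\sum_i\psi(x^i)$. Integrate the inequality $(S-\theta_+)^2+(S-\theta_-)^2\ge(\theta_+-\theta_-)^2/2$ against the minimum of the two laws. This gives

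$$\tfrac12\textstyle\sum_\pm\mathbb E_\pm(S-\theta_\pm)^2\ge(\theta_+-\theta_-)^2/8 .$$

Finally,

$$S-\theta_\pm=\big(T-\mu_v(a)\big)+\Big(\frac1d\sum_iU(c_i,x^i)-\theta_\pm\Big).$$

The last term has $L^2$ norm at most $M/\sqrt d$, so the triangle inequality finishes the proof. $\square$

We now prove the main results.

*Proof of Theorem 1(a).* Put $t=\kappa(a)$. Fix $c$ and $x$, and write $b=b(x)$ and $r=\|x-e_c\|$. Then $\|x-e_b\|\le r$ and $D_{cb}\le1+2r$. We have

$$\Phi(x)-a_c-J_c(x-e_c)=\big[a_b-a_c-J_c(e_b-e_c)\big]+(J_b-J_c)(x-e_b).$$

By (W3) and (W4), the right side has norm at most $t(1+2r)(1+3r)$. Under $\gamma_c$, the term $J_c(x-e_c)$ has mean zero and $\mathbb Er^2\le1$. Hence $\|\mathbb E\Phi(x)-a_c\|\le12t$.

By (W1) and (W2),

$$\|\Phi(x)-a_c\|\le t\sqrt d\,(1+3r),\tag{3}$$

so $\Phi(x)$ has total variance at most $16t^2d$. By independence, the mean squared error of $T_v$ is at most $144t^2+16t^2\le(13t)^2$.

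For the tail, we use the Bernstein inequality of Pinelis & Sakhanenko (1985). It states that independent centered vectors $Y_i$ in a Hilbert space, with $\|Y_i\|\le M$ and $\sum_i\mathbb E\|Y_i\|^2\le V$, satisfy

$$\mathbb P\big(\|\textstyle\sum_iY_i\|\ge y\big)\le2\exp\big(-y^2/(2V+2My/3)\big).$$

Take $Y_i=(\Phi(x^i)-\mathbb E\Phi(x^i))/d$. By (3), we may use $V=16t^2$ and $M=8Bt/\sqrt d$. Choose $y=\sqrt{2V\zeta}+2M\zeta/3$ and add the bias. $\square$

*Proof of Theorem 1(b).* Let $a^{(j)}$ be the coordinates of $a$. Then $R(a)\ge\max_jR(a^{(j)})$, and stacking optimal rows gives $\kappa(a)\le\sqrt q\max_j\kappa(a^{(j)})$. We may therefore assume $q=1$. Write $R=R(a)$.

Let $\lambda$ be the least $t$ satisfying (W1), and let $\kappa_0$ be the least $t$ for which (W2)–(W4) are feasible. Then $\kappa(a)=\max\{\lambda,\kappa_0\}$, and Lemma 2 gives $\lambda\le2R$. To bound $\kappa_0$, we turn a dual solution into two feature models that are hard to distinguish.

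*Step 1: duality.* The number $\kappa_0$ is the distance from a point to a subspace, parametrized by $(J_c)$, in a finite-dimensional space with a weighted maximum of Euclidean norms. By the Hahn–Banach theorem, there are $\alpha_{cb}\in\mathbb R$ and $u_{cb},z_c\in\mathbb R^m$ such that

$$\sum_{c,b}D_{cb}^2|\alpha_{cb}|+\sum_{c,b}D_{cb}\|u_{cb}\|+\sqrt d\sum_c\|z_c\|\le1,\qquad \sum_{c,b}\alpha_{cb}(a_b-a_c)=\kappa_0,\tag{4}$$

and such that every family of row vectors $(J_c)$ satisfies

$$\sum_{c,b}\alpha_{cb}J_c(e_b-e_c)=\sum_{c,b}(J_c-J_b)u_{cb}+\sum_cJ_cz_c.\tag{5}$$

*Step 2: a centered perturbation.* For $y,u\in\mathbb R^m$ and $\ell>0$, define

$$\omega(y,u,\ell)=\frac{\|u\|}{2\ell}\big(\delta_{y+\ell u/\|u\|}-\delta_{y-\ell u/\|u\|}\big),$$

with $\omega=0$ if $u=0$. This signed measure has mass zero and first moment $u$. On $C\times\mathbb R^m$, let $\nu=\nu_1+\nu_2$, where

$$\nu_1=\sum_{c,b}\alpha_{cb}(\delta_b-\delta_c)\otimes\delta_{e_b}+\sum_{c,b}(\delta_c-\delta_b)\otimes\omega(e_c,u_{cb},D_{cb}),$$

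$$\nu_2=\sum_c\delta_c\otimes\omega(e_c,z_c,1).$$

The measure $\nu$ has mass zero. The feature marginal of $\nu_1$ vanishes, and $\int a_c\,d\nu_1=\kappa_0$. By (5), $\int J_c(x-e_c)\,d\nu(c,x)=0$ for all $(J_c)$. Thus the part of $\nu$ in each class $c$ has first moment zero about $e_c$.

*Step 3: two admissible models.* Put $Q=|\nu_1|+\sqrt d\,|\nu_2|$ and $\ell_{cb}=\|e_c-e_b\|$. Summing over the atoms gives

$$\int(2+3\|x-e_c\|^2)\,dQ\le\sum_{c,b}|\alpha_{cb}|(4+3\ell_{cb}^2)+\sum_{c,b}\frac{\|u_{cb}\|}{D_{cb}}(4+3\ell_{cb}^2+6D_{cb}^2)+5\sqrt d\sum_c\|z_c\|.$$

Since $4+3\ell_{cb}^2\le4D_{cb}^2$, this is at most $10$ by (4).

Let $Q^\flat$ be the image of $Q$ under $(c,x)\mapsto(c,2e_c-x)$, and put $V_c=\int_{\{c\}\times\mathbb R^m}\|x-e_c\|^2dQ$. By the last bound, we can choose $m_c\ge3V_c$ so that

$$Q'=Q+Q^\flat+\sum_cm_c\delta_{(c,e_c)}$$

has mass exactly $10$. Define $\pi_\pm=(Q'\pm\nu)/10$. These are probability measures because $|\nu|\le Q$.

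The part of $10\pi_\pm$ in class $c$ is centered at $e_c$. Its second moment about $e_c$ is at most $3V_c$, and its mass is at least $m_c\ge3V_c$. So the conditional feature distributions of each $\pi_\pm$ form a member of $\Gamma(1)$, if we assign $\delta_{e_c}$ to any class of mass zero.

The measure $|\nu_2|$ is invariant under the reflection, so $Q'\ge2\sqrt d\,|\nu_2|$. Since $\nu_1$ has zero feature marginal, the marginals of $\pi_\pm$ satisfy the condition of Lemma 3.

*Step 4: testing.* Take $\psi(x)=a_{b(x)}$. By the definition of $\lambda$,

$$|U(c,x)|\le\lambda\sqrt d\,(1+2\|x-e_c\|).$$

We may therefore take $M=3\lambda\sqrt d$. Moreover, $\int U\,d\nu_1=\kappa_0$ and $|\int U\,d\nu_2|\le3\lambda\sqrt d\sum_c\|z_c\|\le3\lambda$.

A worst-case error is at least an averaged one. Since $\pi_+-\pi_-=\nu/5$, Lemma 3 gives

$$R\ge\frac{\kappa_0-3\lambda}{5\sqrt8}-3\lambda .$$

With $\lambda\le2R$, we obtain $\kappa_0\le(6+35\sqrt8)R\le105R$. $\square$

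*Proof of Theorem 2(a).* Write $w=w(1)$. Let $\mathcal S$ be the set of vectors $(\int f\,d\gamma_c)_{c\in C}$, where $f$ ranges over the real $2/w$-Lipschitz functions. Those with $f(0)=0$ give a compact convex set, by the Arzelà–Ascoli theorem and dominated convergence. So $\mathcal S$ is closed, convex and invariant under adding constant vectors.

Suppose a linear functional $h\ne0$ is bounded above on $\mathcal S$. Then $\sum_ch_c=0$, and

$$\sum_ch_c\gamma_c=\tfrac12\|h\|_1(P^+-P^-),$$

where $P^\pm$ are mixtures over disjoint sets of classes. Every coupling of $P^+$ and $P^-$ becomes a splitting when each label is drawn from its conditional law given the corresponding feature. Hence the Wasserstein distance $W_1(P^+,P^-)$ is at least $w$.

Kantorovich–Rubinstein duality states that $W_1(P^+,P^-)$ is the supremum of $\int f\,d(P^+-P^-)$ over $1$-Lipschitz $f$. The supremum of $h$ on $\mathcal S$ is therefore at least $\|h\|_1$. By separation, $[-1,1]^C\subset\mathcal S$. So each $a\in[-1,1]^C$ has a $2/w$-Lipschitz function $\Psi_a$ with $\int\Psi_a\,d\gamma_c=a_c$ for all $c$.

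For the target $p$, let $\varepsilon$ be uniform on $\{\pm1\}^C$ and put $\Psi(x)=\mathbb E_\varepsilon[\varepsilon\,\Psi_\varepsilon(x)]$. Then $\int\Psi\,d\gamma_c=\mathbb E[\varepsilon\,\varepsilon_c]=p_c$. Bessel's inequality gives

$$\|\Psi(x)-\Psi(y)\|^2\le\mathbb E_\varepsilon\big(\Psi_\varepsilon(x)-\Psi_\varepsilon(y)\big)^2\le(2/w)^2\|x-y\|^2 .$$

In both cases the estimator is unbiased. Each summand has total variance at most $\mathbb E\|\Psi(x^i)-\Psi(e_{c_i})\|^2\le4/w^2$, and the claim follows from independence. $\square$

*Proof of Theorem 2(b).* Give fixed labels to the nodes outside $N_v$. We will use a single family $\gamma$, so their features are independent randomness, and Lemmas 2 and 3 apply to informed estimators.

Choose $w'>w(1)$ so close to $w(1)$ that

$$\min\Big\{1,\frac1{w'\sqrt d}\Big\}\ge\frac{52}{60}\min\Big\{1,\frac1{w(1)\sqrt d}\Big\}.\tag{6}$$

By Lemma 1, there is a finitely supported splitting of cost at most $w'$. Put $\xi^\pm=X^\pm-e_{c^\pm}$. For $c\in A^\pm$, put $a_c=\pm1$ and $h_c=\mathbb P(c^\pm=c)$. In every formula about a class $c$, the sign $\pm$ is that of its side.

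Our goal is to construct $\gamma\in\Gamma(1+5\eta)$ and numbers $\beta_c\ge0$ such that, as measures,

$$\Big|\sum_ca_ch_c\gamma_c\Big|\le\sum_c\beta_c\gamma_c,\qquad \sum_c\beta_c=\beta:=\frac{4w'}{\eta^2}.\tag{7}$$

*Step 1: merging close pairs.* Let $F$ be the event

$$\|X^+-X^-\|\le\eta\,(2+\|\xi^+\|+\|\xi^-\|),$$

and let $\bar F$ be its complement. On $F$, choose $Z$ on the segment $[X^+,X^-]$ with $\|Z-X^\pm\|\le\eta(1+\|\xi^\pm\|)$ for both signs. Define

$$F_c=F\cap\{c^\pm=c\},\quad m_c=\mathbb P(F_c),\quad z_c=\mathbb E[Z-e_c;F_c],\quad \chi_c=h_c-m_c+\|z_c\|.$$

Since $\xi^\pm$ is centered given $c^\pm$, we have

$$z_c=\mathbb E[Z-X^\pm;F_c]-\mathbb E[\xi^\pm;\bar F\cap\{c^\pm=c\}].$$

It follows that

$$\sum_c\chi_c\le\mathbb E\big[\|X^+-X^-\|;F\big]+\mathbb E\big[2+\|\xi^+\|+\|\xi^-\|;\bar F\big]\le w'/\eta.\tag{8}$$

Choose unit vectors $u_c$ with $z_c=\|z_c\|u_c$. Let $\varepsilon^+,\varepsilon^-$ be uniform signs, independent of each other and of the splitting. On $F$, set

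$$Y=Z+\eta\varepsilon^+u_{c^+}+\eta\varepsilon^-u_{c^-},$$

and let $\nu_c=\mathbb P(Y\in\cdot\,;F_c)$. The events $F_c$ on each side partition $F$, so $\sum_ca_c\nu_c=0$. On $F_c$,

$$\|Y-e_c\|\le(1+\eta)\|\xi^\pm\|+3\eta.\tag{9}$$

The right side does not involve $\varepsilon^+$ or $\varepsilon^-$. The integral of its square over $F_c$ is at most $h_c(1+4\eta)^2$.

*Step 2: restoring the centroids.* We construct $\gamma_c$ with mean $e_c$, variance at most $(1+5\eta)^2$, and

$$|h_c\gamma_c-\nu_c|\le(4\chi_c/\eta)\,\gamma_c.\tag{10}$$

If $h_c=0$, take $\gamma_c=\delta_{e_c}$. Otherwise there are two cases.

Suppose $\chi_c\le\eta h_c/4$. Then $m_c\ge(1-\eta/4)h_c$, and $\tau_c:=\|z_c\|/(\eta m_c)\le1/3$. Define the probability measure

$$\gamma_c=\frac1{m_c}\,\mathbb E\big[(1-\tau_c\varepsilon^\pm)\,\delta_Y;F_c\big].$$

Its first moment about $e_c$ is $(z_c-\tau_c\eta m_cu_c)/m_c=0$. By (9), its variance is at most $(1+4\eta)^2/(1-\eta/4)\le(1+5\eta)^2$. Since $m_c\gamma_c\ge\frac23\nu_c$, we have

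$$|m_c\gamma_c-\nu_c|\le\tau_c\nu_c\le\frac{3\|z_c\|}{2\eta}\gamma_c .$$

Adding $(h_c-m_c)\gamma_c$ proves (10).

Suppose instead that $\chi_c>\eta h_c/4$. Let $\nu_c^\flat$ be the reflection of $\nu_c$ through $e_c$, and define

$$\gamma_c=\frac{\nu_c+\nu_c^\flat+2(h_c-m_c)\delta_{e_c}}{2h_c}.$$

This probability measure has mean $e_c$ and variance at most $(1+4\eta)^2$. Since $0\le\nu_c\le2h_c\gamma_c$, we get $|h_c\gamma_c-\nu_c|\le h_c\gamma_c$, which implies (10).

Now sum (10), using $\sum_ca_c\nu_c=0$ and (8). Start from $\beta_c=4\chi_c/\eta$ and increase these numbers until their sum is $\beta$. This proves (7).

*Step 3: the prior.* Put $\theta=\min\{1,1/(\beta\sqrt d)\}$ and define

$$\pi_\pm=\sum_c\Big(\frac{h_c(1\pm\theta a_c)}4+\frac{\beta_c}{2\beta}\Big)\,\delta_c\otimes\gamma_c .$$

These are probability measures, since $\sum_ch_c=2$ and $\sum_ca_ch_c=0$. Let $P_\pm$ be their feature marginals and $P_0$ the average of the two. By (7),

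$$|P_\pm-P_0|\le\frac\theta4\sum_c\beta_c\gamma_c\le\frac{\theta\beta}2P_0\le\frac{P_0}{2\sqrt d}.$$

Also, $\int a_c\,d(\pi_+-\pi_-)=\theta$. If $\theta\sqrt d\ge6$, Lemma 3 with $\psi=0$ and $M=1$ gives error at least $\theta/\sqrt8-1/\sqrt d\ge\theta/6$.

If $\theta\sqrt d<6$, we use the family and prior of Lemma 2 instead. Since $\mathbb E\|e_{c^+}-e_{c^-}\|\le w'+2$, some two classes on opposite sides are within distance $w'+2$. Lemma 2 gives error at least $2/((4+w')\sqrt d)$. We have $w'\theta\sqrt d\le w'/\beta\le1/4$, so $(4+w')\theta\sqrt d\le25$, and this error is at least $\theta/13$.

In both cases, the error is at least

$$\frac\theta{13}\ge\frac{\eta^2}{52}\min\Big\{1,\frac1{w'\sqrt d}\Big\}.$$

The result follows from (6). $\square$

*Proof of Theorem 3.* For (a), fix $c_0\in C$ and translate so that $e_{c_0}=0$. On vectors with zero sum, the map $h\mapsto\sum_ch_ce_c$ has a left inverse $J$ of norm $1/s$. Put $L(x)=p_{c_0}+Jx$. Then $L(e_c)=p_c$, so

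$$L(y_v)-\mu_v=\frac1d\sum_iJ(x^i-e_{c_i}).$$

This gives the upper bound.

For the lower bound, choose $h$ with zero sum such that $\|h\|=1/s$ and $u=\sum_ch_ce_c$ is a unit vector. Fix $\tau\in(0,1)$. Put $H=\sum_{c\ne c_0}|h_c|$, $\theta_0=d^{-1/4}$ and $\beta=1-3\theta_0H$. For large $d$ and $|\theta|\le\theta_0$, define the probability measure

$$\begin{aligned}\pi_\theta={}&\sum_{c\ne c_0}\Big[(\theta_0|h_c|+\theta h_c)\delta_{(c,e_c)}+(\theta_0|h_c|-\theta h_c)\delta_{(c_0,e_c)}+\theta_0|h_c|\delta_{(c_0,-e_c)}\Big]\\&+\sum_\pm\frac{\beta\pm\theta/\tau}2\,\delta_{(c_0,\pm\tau u)}.\end{aligned}$$

Every class $c\ne c_0$ is noiseless. Class $c_0$ has first moment $-\theta u+\theta u=0$, and its conditional variance tends to $\tau^2<1$ uniformly in $\theta$. So the conditional distributions belong to $\Gamma(1)$ for large $d$.

Draw $d$ independent pairs from $\pi_\theta$. The label marginal is $\bar\mu+\theta h$, where $\bar\mu$ does not depend on $\theta$. Labels other than $c_0$ have total probability at most $2\theta_0H$. Hence

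$$\mathbb E\|\mu_v-\bar\mu-\theta h\|^2\le4\theta_0H/d=o(1/d).\tag{11}$$

In the feature marginal, only the last two terms depend on $\theta$. Its Fisher information therefore satisfies

$$I(\theta)\le\frac{\beta}{\tau^2\beta^2-\theta^2}=\tau^{-2}+o(1).$$

Give $\theta$ the prior density $\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$ on $[-\theta_0,\theta_0]$. The van Trees inequality (Gill & Levit, 1995) states that every estimator $\hat\theta$ based on the $d$ features satisfies

$$\mathbb E(\hat\theta-\theta)^2\ge\big(d\,\mathbb EI(\theta)+\pi^2/\theta_0^2\big)^{-1}\ge(\tau^2-o(1))/d .$$

Given an estimator $T$ of $\mu_v$, take $\hat\theta=\langle T-\bar\mu,h\rangle/\|h\|^2$. Then $|\hat\theta-\theta|\le s\|T-\bar\mu-\theta h\|$. Together with (11), this gives $\liminf_d\sqrt d\,R(p)\ge\tau/s$. Let $\tau\to1$.

For (b), let $h$ have zero sum. Then $\|\sum_ch_cz_c\|=r\|h\|/\sqrt2$. Pairing the positive and negative parts of $h$ gives

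$$\Big\|\sum_ch_c(e_c-z_c)\Big\|\le\frac{\epsilon\|h\|_1}2\le\frac{r\|h\|}{4\sqrt2}.$$

Thus $s\ge r/2$. Part (a) and the zero estimator give the upper bound.

For the lower bound, note that $R(p)\ge R(a)$ for every unit vector $a\in\mathbb R^C$. Take $a=(p_b-p_c)/\sqrt2$ with $b\ne c$, and put $t=\kappa(a)$ and $\ell=\|e_b-e_c\|\le5r/4$. If $\ell\ge1$, then (W1) gives $\sqrt2\le2t\ell\sqrt d$. If $\ell<1$, then (W2) and (W4) give $\sqrt2\le t(\ell\sqrt d+4)$. Now apply Theorem 1(b).

For (c), the lower bound again follows from $R(p)\ge R(a)$ and Theorem 1(b). All $D_{cb}$ are now at most $2$. For any target $a$, fix $c_0$ and put $L_a(x)=a_{c_0}+J_{c_0}(x-e_{c_0})$ with an optimal $J_{c_0}$. Then

$$\|L_a(e_c)-a_c\|\le4\kappa(a)\ \text{ for all }c,\qquad\|J_{c_0}\|\le\kappa(a)\sqrt d.\tag{12}$$

So $L_a(y_v)$ has error at most $\sqrt{17}\,\kappa(a)\le5\kappa(a)$.

Let $\hat\mu$ be a measurably chosen probability vector such that $\sum_c\hat\mu_ce_c$ is the projection of $y_v$ onto $\Delta_e$. Put $h=\hat\mu-\mu_v$ and $\bar\xi=\frac1d\sum_i(x^i-e_{c_i})$. Projection is nonexpansive, so $\|\sum_ch_ce_c\|\le\|\bar\xi\|$. Also, $\sum_ch_c=0$ and $\|h\|_1\le2$.

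By (12), every unit vector $a\in\mathbb R^C$ satisfies $\langle a,h\rangle\le\kappa^*(8+\sqrt d\,\|\bar\xi\|)$. Take the supremum over $a$ and use $\mathbb E\|\bar\xi\|^2\le1/d$. This gives $R(p)\le9\kappa^*$. $\square$

## C RELATED WORKS

**Aggregation in GNNs** The centroid simplex and the problem studied here come from Ji et al. (2025). Ma et al. (2022) and Wang et al. (2024) relate the benefit of convolution to neighborhood label distributions. Wei et al. (2022) and Baranwal et al. (2023) derive optimal nonlinear propagation in contextual block models with specified feature laws. Wei et al. (2022) also find that nonlinearity matters mainly when features are very informative, which parallels Theorem 3(c).

**Class proportions** Estimating $\mu_v$ is a form of quantification. Vaz et al. (2019) give minimax rates in the sample sizes for separated classes. The closest upper bound is that of Dussap et al. (2023), who also cover empirical proportions and estimated centroids. The projection estimator in Theorem 3(c) is their feature matching procedure. Our analysis of it does not need their linear independence assumption.

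**Duality** The principle that a two-point lower bound is dual to the best additive estimator is not ours. Building on Donoho & Liu (1991) and Juditsky & Nemirovski (2009), Polyanskiy & Wu (2019) establish it for convex models, with both random and deterministic latent parameters. Their answer is a $\chi^2$-modulus, which is itself an optimization over distributions. Theorem 1 follows this principle and expresses the answer directly in terms of the centroids. Theorem 2 also requires a supremum over the known family $\gamma$, which is the purpose of the construction leading to (7).

**Geometry** Dimension-free extension of first-order Whitney data is due to Wells (1973) and Le Gruyer (2009). Bołbotowski & Bouchitté (2024) show that functions with Lipschitz gradient are dual to pairs of martingale couplings with a common endpoint. That picture motivated Definition 3, where the endpoints may differ and the variance is constrained class by class. The averaging over signs in Theorem 2(a) is a standard device from the theory of summing operators.

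## D LIMITATIONS

For the full vector in Euclidean norm, Theorem 1 leaves a factor $\sqrt k$. Theorem 3 closes this gap in three regimes, but we do not know whether $R(p)\asymp\kappa^*$ for all shapes and noise levels.

The lower bounds in Theorems 1 and 3 concern estimators that use the centroids and the features in $N_v$. Only Theorem 2 covers informed estimators. All lower bounds range over distributions on $\mathbb R^m$ with a variance bound, so further structure, such as binary features, may permit smaller errors. The graph is fixed, and the loss concerns $\mu_v$ rather than classification accuracy. Finally, we do not analyze training or the estimation of the centroids, and we give no efficient algorithm for computing $w(\sigma)$ when $k$ is large.
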